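# A Short Proof of the Local Stability Condition for ICA-FX

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier is often easier to train on a few linear combinations of the measurements than on all of them. The ICA-FX algorithm of Kwak and Choi learns such combinations by supplying the class label to an independent component analysis (ICA) network. Their main theorem says that the moment condition which stabilizes ordinary ICA also stabilizes ICA-FX. We give a short, self-contained proof. It replaces their entrywise expansion of the mean field and their three-case analysis by one identity, obtained by writing the output error in two ways. The setting is the original one: the sources and the label are independent and centered, the mean field may be differentiated under the expectation, and stability means local stability of the averaged rule. Monotonicity of the activation functions is relaxed to a moment inequality, and the optimal label weights are allowed to vanish.

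**Keywords**

ICA-FX, feature extraction, mean field, local stability.

## I. Introduction

When labeled data have many attributes, it is useful to compress them into a few features that retain the information about the label. ICA algorithms such as Infomax [1] produce independent linear features, but they never see the label. Kwak and Choi [2] addressed this by giving the label to the network as an extra input, wired to only $M$ of the $N$ outputs. Their method, ICA-FX, was later extended to several classes [3] and to regression [4].

For ICA without labels, local stability is well understood. Amari, Chen, and Cichocki [5] and Cardoso [6] showed that it reduces to one scalar condition for each source and one $2\times2$ condition for each pair. The calculation is made in the relative coordinates of Cardoso and Laheld [7], and Forré [8, Theorem 7.20] gives a recent account. Ablin, Cardoso, and Gramfort [9, Sec. 4.3] write the derivative involved in a compact matrix form for numerical use.

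These results do not apply directly to ICA-FX. Its features are correlated through the label even at the solution, so the linearized rule no longer splits into pairs. Kwak and Choi showed that the usual condition is sufficient nonetheless [2, Theorem 2]. Their proof, the simplest previously known to us, expands the mean field entry by entry and treats three kinds of blocks, according to whether two indices lie above or below $M$.

We show that these blocks need not be computed. The output error can be written in terms of the features and the label, or in terms of the sources and the label. The first expression collapses the quadratic form of the linearized rule into one weighted mean square plus a trace. The second evaluates that mean square by orthogonality. The relative coordinates, the matrix form of the derivative, and the final $2\times2$ test are taken from the works above. Our contribution is this twofold use of the output error. No earlier stability result is invoked.

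Section II recalls the algorithm. Section III states the theorem and some by-products of the argument, Section IV compares the two proofs, and Section V concludes. The proofs are in the Appendix.

## II. Review of ICA-FX

The observation $\boldsymbol x\in\mathbb R^N$ is modeled as
$$
\boldsymbol x=A\boldsymbol s+\boldsymbol b c,
$$
where $A$ is invertible, $\boldsymbol s$ is the source vector, and $c$ is the label. The network forms features $\boldsymbol f$ and outputs $\boldsymbol u$ by
$$
\boldsymbol f=W\boldsymbol x,\qquad \boldsymbol u=\boldsymbol f+\boldsymbol v c .
$$
Only the first $M$ outputs receive the label. That is, $P\boldsymbol v=\boldsymbol v$, where $P$ is the orthogonal projection onto the first $M$ coordinates. With activation functions $\boldsymbol\varphi(\boldsymbol u)=[\varphi_1(u_1),\dots,\varphi_N(u_N)]^T$ and learning rates $\mu_1,\mu_2>0$, the rule [2, (23)] is
$$
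W\leftarrow W-\mu_1[\boldsymbol\varphi(\boldsymbol u)\boldsymbol f^T-I]W,
\qquad
\boldsymbol v\leftarrow\boldsymbol v-\mu_2P\boldsymbol\varphi(\boldsymbol u)c. \tag{1}
$$

A *separating point* is a state of the network of the form
$$
W^*=\Lambda\Pi A^{-1},\qquad \boldsymbol v^*=-W^*\boldsymbol b,\qquad P\boldsymbol v^*=\boldsymbol v^*,
$$
with $\Lambda$ invertible and diagonal and $\Pi$ a permutation matrix [2, (27)]. At such a point the output is $\boldsymbol e=\Lambda\Pi\boldsymbol s$ and the features are
$$
\boldsymbol f^*=\boldsymbol e-\boldsymbol v^*c. \tag{2}
$$

## III. Stability of ICA-FX

### A. Purpose and assumptions

Fix a separating point and write
$$
W=(I+\mathcal E)W^*,\qquad \boldsymbol v=\boldsymbol v^*+\boldsymbol\eta,\qquad P\boldsymbol\eta=\boldsymbol\eta .
$$
The pairs $\theta=(\mathcal E,\boldsymbol\eta)$ form a Euclidean space under the entrywise inner product. The *mean field* of (1) is
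$$
H(\theta)=\Big(E\{\boldsymbol\varphi(\boldsymbol u)\boldsymbol f^T-I\}(I+\mathcal E),\;\; PE\{\boldsymbol\varphi(\boldsymbol u)c\}\Big). \tag{3}
$$
Let $\boldsymbol\mu$ multiply the two components of a pair by $\mu_1$ and $\mu_2$. The averaged rule and its continuous-time version are
$$
\theta\leftarrow\theta-\boldsymbol\mu H(\theta),\qquad\qquad \dot\theta=-\boldsymbol\mu H(\theta). \tag{4}
$$

The separating point is *stationary* if $H(0)=0$. The stability criterion in [2] is that the derivative $D$ of the mean field at that point be positive definite. We verify this criterion and also deduce the convergence of (4) from it. As in [2], the result concerns the mean field, not individual sample paths of (1).

We use the following assumptions.

**(A1)** The variables $e_1,\dots,e_N,c$ are independent, with mean zero and finite positive variances $\sigma_1^2,\dots,\sigma_N^2,\sigma_c^2$.

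**(A2)** Each $\varphi_i$ is differentiable, and $\varphi_i(e_i)(1+|e_i|)$ and $\dot\varphi_i(e_i)(1+e_i^2)$ are integrable. The field $H$ is defined near $0$ and differentiable at $0$, where its derivative may be taken under the expectation.

**(A3)** $m_i\triangleq1+E\{\dot\varphi_i(e_i)e_i^2\}>0$ for every $i$.

Assumption (A1) is the model of [2], and (A2) spells out the regularity used in the expansions [2, (45)–(48)]. By dominated convergence, (A2) follows from (A1) whenever the $\varphi_i$ have bounded derivatives. This includes the extended Infomax functions $t\pm\tanh t$ [10]. The proof in [2] assumes $\dot\varphi_i\ge0$, which gives $m_i\ge1$ and hence (A3).

### B. Stationary points

Stationarity is only a normalization of the output scales, as observed in [2, Appendix I].

*Lemma 1:* Under (A1) and (A2), a separating point is stationary if and only if $E\{\varphi_i(e_i)e_i\}=1$ for all $i$. In that case
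$$
E\{\boldsymbol\varphi(\boldsymbol e)\boldsymbol f^{*T}\}=I. \tag{5}
$$

*Proof:* Given in Appendix I. ■

### C. Local asymptotic stability

Define the nonlinear moments
$$
\kappa_i=E\{\dot\varphi_i(e_i)\}E\{e_i^2\}-E\{\varphi_i(e_i)e_i\}.
$$

*Theorem 1:* Let (A1)–(A3) hold at a stationary separating point, and suppose that
$$
1+\kappa_i>0\ \text{ for all } i,\qquad (1+\kappa_i)(1+\kappa_j)>1\ \text{ for all } i\ne j. \tag{6}
$$
Then $\langle\theta,D\theta\rangle>0$ for every $\theta\neq0$. The point is locally exponentially stable for the flow in (4) with any $\mu_1,\mu_2>0$, and for the iteration in (4) with all sufficiently small $\mu_1,\mu_2>0$. In particular, these conclusions hold if every $\kappa_i$ is positive.

*Proof:* Given in Appendix II. ■

This contains Theorem 2 of [2], whether or not the condition there is read as including $i=j$.

### D. Further properties

The following remarks are not needed for the proof.

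*Some hypothesis such as (A3) is necessary.* Let $M<N$ and let each $e_i$ be uniform on $\{\pm1,\pm3\}$. Take each $\varphi_i$ smooth and equal to $t/5$ at these four points, with slope $3$ at $\pm1$ and slope $-1$ at $\pm3$. The point is stationary and $\kappa_i=4$, but $m_i=-2$. Perturbing only $\mathcal E_{NN}=t$ merely rescales the last output, because $v_N^*=0$. By the calculation in Appendix I, all entries of $H$ then vanish except the $(N,N)$ entry, which is $-2t+o(t)$. This line is therefore invariant under (4), and the point is repelling on it.

*The label need not be binary.* Only (A1) and (A2) restrict $c$. Theorem 1 thus also applies to a real-valued target in the same linear model.

*The label can enlarge the stable region.* Let $M=1$, and let $\rho=(v_1^*)^2\sigma_c^2/\sigma_1^2$ be the signal-to-noise ratio of [2, (39)]. In (9) below, $d_j=-v_1^*\mathcal E_{j1}$ for $j>1$. Moving the term in $d_j^2$ into the bracket of the pair $(1,j)$ multiplies the coefficient of $\mathcal E_{j1}^2$ by $1+\rho$. For these pairs, the product inequality in (6) can therefore be weakened to
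$$
(1+\kappa_1)(1+\kappa_j)(1+\rho)>1 .
$$

## IV. Comparison with the Earlier Proof

Three parts of the proof in [2] are no longer needed.

1. *The modified learning rule.* In [2, (28), (31)–(33)] the label weights are parametrized multiplicatively, which requires $v_i^*\neq0$ for $i\le M$. The rule is then rewritten with rates that depend on time and index. We analyze (1) as it stands, so $M$ may exceed the number of features that actually carry the label.

2. *The entrywise expansion.* The indexed formulas [2, (45)–(48)] are replaced by one application of the product rule. The couplings that the label creates between entries of $D$ are never evaluated.

3. *The three cases.* In [2, (49)–(51)], blocks of dimensions $2$, $2M$, and $M^2+M$ are assembled and shown to be positive separately. Here all indices are treated alike, and $M$ enters only through $P\boldsymbol\eta=\boldsymbol\eta$.

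Both arguments end at the same quadratic form. With $\eta_i=v_i^*\varepsilon_i$, the squares that emerge in [2, (50), (51)] are the terms $d_i^2$ of (9). Our proof identifies $d_i$ at the outset as the amount of label left in output $i$, so these squares appear directly as variances. It has the same steps as for ordinary ICA ($M=0$, $\boldsymbol b=0$), and the label costs one substitution.

## V. Conclusions

Under (A1)–(A3), the mean-field stability condition for ICA-FX follows from one identity for the output error. The identity also explains why the condition agrees with that of ordinary ICA: the label is orthogonal to the sources, so under (6) it only adds nonnegative terms to the usual quadratic form. The analysis is local and assumes the linear mixing model. It does not address global convergence or data that violate the model.

## Appendix

### I. Proof of Lemma 1

By (A1), $E\{\varphi_i(e_i)c\}=0$, and $E\{\varphi_i(e_i)e_j\}=0$ for $j\ne i$. Hence the second component of $H(0)$ vanishes, and by (2) the matrix $E\{\boldsymbol\varphi(\boldsymbol e)\boldsymbol f^{*T}\}$ is diagonal with entries $E\{\varphi_i(e_i)e_i\}$. The first component of $H(0)$ is this matrix minus $I$. ■

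### II. Proof of Theorem 1

We have $\boldsymbol f=\boldsymbol f^*+\mathcal E\boldsymbol f^*$. By (2), the output error $\boldsymbol h=\boldsymbol u-\boldsymbol e$ has the two expressions
$$
\boldsymbol h=\mathcal E\boldsymbol f^*+\boldsymbol\eta c=\mathcal E\boldsymbol e+\boldsymbol d c,
\qquad \boldsymbol d\triangleq\boldsymbol\eta-\mathcal E\boldsymbol v^*. \tag{7}
$$

**The first expression gives the quadratic form.** The first-order change in $\boldsymbol\varphi(\boldsymbol u)$ is the vector $\boldsymbol y$ with entries $y_i=\dot\varphi_i(e_i)h_i$. The product rule in (3), together with (5), gives
$$
D\theta=\big(E\{\boldsymbol y\boldsymbol f^{*T}\}+\mathcal E^T,\;\;PE\{\boldsymbol yc\}\big).
$$
Here the variation of the factor $I+\mathcal E$ contributes nothing, since it multiplies a matrix that vanishes at $\theta=0$. Take the inner product with $\theta$ and use $P\boldsymbol\eta=\boldsymbol\eta$:
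$$
\begin{aligned}
\langle\theta,D\theta\rangle
&=E\{\boldsymbol y^T(\mathcal E\boldsymbol f^*+\boldsymbol\eta c)\}+\operatorname{tr}\mathcal E^2\\
&=\sum_iE\{\dot\varphi_i(e_i)h_i^2\}+\sum_{i,j}\mathcal E_{ij}\mathcal E_{ji}.
\end{aligned} \tag{8}
$$

**The second expression evaluates it.** Substitute $h_i=\sum_j\mathcal E_{ij}e_j+d_ic$ and expand the square. Each cross term in $\dot\varphi_i(e_i)h_i^2$ contains, to the first power, a centered variable other than $e_i$. That variable is independent of the remaining factors, so the term has mean zero. With $a_i=E\{\dot\varphi_i(e_i)\}$, this leaves
$$
\langle\theta,D\theta\rangle
=\sum_i m_i\mathcal E_{ii}^2
+\sum_{i<j}\big[a_i\sigma_j^2\mathcal E_{ij}^2+2\mathcal E_{ij}\mathcal E_{ji}+a_j\sigma_i^2\mathcal E_{ji}^2\big]
+\sigma_c^2\sum_i a_id_i^2. \tag{9}
$$
By Lemma 1, $a_i\sigma_i^2=1+\kappa_i$. Condition (6) thus says that every $a_i$ is positive and that every bracket, whose determinant is $(1+\kappa_i)(1+\kappa_j)-1$, is positive definite. Since also $m_i>0$, the sum (9) is positive unless $\mathcal E=0$ and $\boldsymbol d=0$. By (7), that means $\theta=0$. Hence $D$ is positive definite.

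**Convergence.** It remains to apply the standard Lyapunov argument. Since $H(\theta)=D\theta+o(\|\theta\|)$, there are $\alpha,\beta>0$ and a ball about $0$ on which
$$
\langle\theta,H(\theta)\rangle\ge\alpha\|\theta\|^2,\qquad \|H(\theta)\|\le\beta\|\theta\|.
$$
Put $V(\theta)=\langle\theta,\boldsymbol\mu^{-1}\theta\rangle$ and $\gamma=\alpha\min(\mu_1,\mu_2)$, so that $\alpha\|\theta\|^2\ge\gamma V$. On this ball the flow satisfies $\dot V=-2\langle\theta,H\rangle\le-2\gamma V$. If $\mu_1,\mu_2<\alpha/\beta^2$, the iteration satisfies
$$
V(\theta-\boldsymbol\mu H)=V(\theta)-2\langle\theta,H\rangle+\langle H,\boldsymbol\mu H\rangle
\le V(\theta)-\alpha\|\theta\|^2\le(1-\gamma)V(\theta).
$$
In both cases every sufficiently small sublevel set of $V$ is invariant, and $\theta$ tends to $0$ exponentially within it. ■
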